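# Tracking a Lévy signal through incommensurate periods: critical moments and gains for a nonlocal Zakai equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the filter of a one-dimensional jump process with periodic coefficients and centered drift. Its jump kernel is symmetric, and either integrable or $\alpha$-stable with $1<\alpha<2$. The sensor reports noisy phases of the signal for $d+1$ periods. If the frequency ratios are badly approximable and the kernel has a moment of order $2/d$ with a logarithmic margin, then at large gain the filtering error is tight uniformly in time. If the kernel is eventually monotone and that moment is infinite, the error diverges for all frequencies and all gains. Thus two periods never track the stable signal, whereas three well-chosen periods do at large gain. In the homogenization scaling, for badly approximable ratios, the critical gain is $\epsilon^{-\max(\alpha/2,1/d)}$. Here an integrable kernel is assumed to have finite variance and counts as $\alpha=2$. For smaller gain exponents the filter ignores the data, and for larger ones it locates the signal to within $O(\epsilon)$. For two such periods and an integrable kernel with the logarithmic moment, the filter has no limit when the gain is a large multiple of $1/\epsilon$.

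## 1 Introduction

In data assimilation, the knowledge of a state gained from noisy observations is described by its conditional law, the filter. The unnormalized filter solves the Zakai equation [3], which for multiscale systems one would like to replace by an effective equation. Ichihara [14] homogenized Zakai-type equations with periodic coefficients. Imkeller *et al.* [15] and Beeson *et al.* [4] reduced the filters of slow–fast diffusions. For periodic processes with jumps, Franke [11] and Chen *et al.* [7] found scaling limits of the signal itself. Lin, Duan and Yang [16] derived effective Zakai equations, which are local for an integrable jump kernel of finite variance and nonlocal for an $\alpha$-stable kernel.

In [16] the sensor has the period of the medium and enters the effective equations only through its average. Once normalized, the effective filter therefore does not depend on the data. A periodic sensor cannot tell one cell from another, and for a target at rest the classical remedy is to measure phases at several wavelengths. Falaggis *et al.* [10], Wang and Xia [18] and Akhlaq *et al.* [2] studied how the resolvable range depends on the wavelengths and the noise. Sreenivasan and Fiete [17] interpreted grid cells as an error-correcting code of this kind. Beresnevich and Velani [5] describe related uses of badly approximable numbers in communication.

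However, these works concern a fixed position or a bounded range. A Lévy signal moves over the whole line, and it may jump again before the last ambiguity has been resolved. This paper asks how many periods a sensor needs in order to follow such a signal, and whether the answer distinguishes the two kernels of [16]. We know of no earlier result on this question.

The answer does distinguish them. We take a sensor made of $d+1$ pure harmonics with badly approximable frequency ratios.

- Theorem 1 shows that the jump moment of order $2/d$ decides whether the filter tracks the signal for all time at large gain. Sufficiency needs an extra logarithmic factor, and necessity needs an eventually monotone kernel. For two periods the borderline is finite variance, which is what separates the two classes of [16].
- Theorem 2 finds the critical gain exponent in the homogenization scaling for both classes.
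- Theorem 3 shows that for two periods and an integrable kernel with the logarithmic moment, no effective filter exists at gain $\theta/\epsilon$ with $\theta$ large.

The positive results rest on a multiscale estimator. The idea of aligning nested blocks while tolerating a faulty sub-block is taken from multiscale arguments such as that of Abbe *et al.* [1] for $\mathbb Z_2$ synchronization. Here the unknown offsets are unbounded, and the estimator must also keep the optimal statistical accuracy through all scales.

Section 2 states the two main theorems and Section 3 explains them informally. Sections 4 and 5 prove them. Section 6 draws consequences for data assimilation and proves Theorem 3. Three auxiliary lemmas are proved in the appendices.

## 2 Statements of Main Results

### 2.1 Problem Statement

The **signal** is the Markov process $X$ on $\mathbb R$ with generator
$$\mathcal Lu(x)=a(x)u''(x)+b(x)u'(x)+\lambda(x)\,\mathrm{p.v.}\!\int_{\mathbb R}\big(u(x+z)-u(x)\big)c(z)\,dz, \tag{1}$$
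where $a,b,\lambda$ have period $1$. Fix $d\ge1$ and $\omega=(\omega_1,\dots,\omega_d)\in\mathbb R^d$, and put $\omega_0=1$. The **observation** is
$$dY_s=\theta\,\sigma(X_s)\,ds+dW_s,\qquad Y_0=0,\qquad \sigma(x)=\big(e^{2\pi\mathrm i\omega_lx}\big)_{0\le l\le d}. \tag{2}$$
Here $\theta>0$ is the gain, and $W$ is a standard Brownian motion in $\mathbb C^{d+1}=\mathbb R^{2d+2}$, independent of $X$.

Let $\mathcal Y_T$ be the $\sigma$-field generated by $Y$ on $[0,T]$, and let $\pi_T$ be the law of $X_T$ given $\mathcal Y_T$. Draw $X_T'$ from $\pi_T$ using independent randomness, and set
$$\mathcal E_T(R)=\mathbb P(|X'_T-X_T|>R).$$
The pairs $(X_T',Y)$ and $(X_T,Y)$ have the same law on $[0,T]$. Hence every $\mathcal Y_T$-measurable $\hat X$ satisfies
$$\mathcal E_T(2R)\le2\,\mathbb P(|\hat X-X_T|>R). \tag{3}$$

The **heterogeneous system** is the rescaled signal $x^\epsilon_t=\epsilon X_{t\epsilon^{-\alpha}}$, observed through $dy_t=g\,\sigma(x_t^\epsilon/\epsilon)\,dt+dW_t$ with gain $g=g(\epsilon)$. We set $\alpha=2$ for an integrable kernel. In this system $x_0^\epsilon$ always has a fixed probability density $u_0$. The generator $\mathcal L^\epsilon$ of $x^\epsilon$ is that of [16], and the **nonlocal Zakai equation** is
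$$du^\epsilon=(\mathcal L^\epsilon)^*u^\epsilon\,dt+g\,u^\epsilon\,\sigma(x/\epsilon)\cdot dy_t,\qquad u^\epsilon(0)=u_0. \tag{4}$$
We work directly with the corresponding filter $\pi_t^\epsilon$. It is the image of $\pi_T$ under $x\mapsto\epsilon x$, with
$$T=t\epsilon^{-\alpha},\qquad\theta=g\epsilon^{\alpha/2},\qquad\text{so that}\qquad\theta\sqrt T=g\sqrt t. \tag{5}$$

We call the filter **blind** if $\pi_t^\epsilon(\phi)-\mathbb E\phi(x_t^\epsilon)\to0$ in $L^2$ as $\epsilon\to0$, for all $t>0$ and $\phi\in C_b(\mathbb R)$. We call it **sharp** if $\lim_{R\to\infty}\limsup_{\epsilon\to0}\mathcal E_T(R)=0$ for all $t>0$. A sharp filter concentrates within $O(\epsilon)$ of $x_t^\epsilon$.

### 2.2 Notation and Assumptions

The following assumptions hold throughout.

(i) The functions $a,b$ are Lipschitz, $\lambda$ is Borel, and $0<\lambda_-\le\lambda\le\lambda_+<\infty$.

(ii) One of two cases holds.

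- **Integrable kernel:** $a>0$, and $c\ge0$ is even and integrable.
- **Stable kernel:** $a=0$, $\lambda$ is Lipschitz, and $c(z)=|z|^{-1-\alpha}$ with $1<\alpha<2$.

(iii) $\int b\,dm=0$, where $m$ is the invariant probability of $X$ modulo $1$. It exists and is unique by Lemma 1(a).

In both cases the martingale problem for $\mathcal L$ is well posed. We write $P_s$ for the semigroup.

On $\mathbb R^d$ we use the maximum norm $|\cdot|$, and $\|\cdot\|$ is the distance to $\mathbb Z^d$. The vector $\omega$ is **badly approximable** if, for some $\kappa_0>0$,
$$\|q\omega\|\ge\kappa_0|q|^{-1/d}\qquad\text{for all }q\in\mathbb Z\setminus\{0\}. \tag{6}$$
Examples are $\sqrt2$ and $(2^{1/3},2^{2/3})$. We use two standard facts [6].

(D1) For every $\omega$ and $Q\ge1$ there is an integer $1\le q\le Q$ with $\|q\omega\|\le Q^{-1/d}$.

(D2) If $d=1$ and (6) holds, every closed interval of length $Q\ge1$ contains an integer $q$ with $\|q\omega\|\le C/Q$.

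To see (D2), note that the least $n\ge1$ with $\|n\omega\|\le1/Q$ lies in $[\kappa_0Q,Q]$ and is coprime to the integer nearest to $n\omega$. So any $n$ consecutive multiples of $\omega$ approximate, to within $1/Q$, all points of a translate of $\frac1n\mathbb Z/\mathbb Z$.

For $q\in\mathbb Z$, the **shift** by $q$ replaces $X$ by $X+q$ and $W^l$ by $e^{2\pi\mathrm iq\omega_l}W^l$. It maps $\mathbb P_x$ to $\mathbb P_{x+q}$ and multiplies $Y^l$ by $e^{2\pi\mathrm iq\omega_l}$.

We use the norm $\|Z\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{|Z|^2/s^2}\le2\}$, for which $\mathbb P(|Z|>u\|Z\|_{\psi_2})\le2e^{-u^2}$. Constants $C$ may change from line to line and never depend on $\epsilon$.

### 2.3 Main Results

**Theorem 1** (Critical moment for tracking). *Let $X_0$ have any law.*

*(a) Suppose that $\omega$ is badly approximable and*
$$\int_{|z|>1}|z|^{2/d}(\log|z|)^{28}\,c(z)\,dz<\infty. \tag{7}$$
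*Then there is $\theta_0$, independent of the initial law, such that for $\theta\ge\theta_0$,*
$$\lim_{R\to\infty}\ \sup_{T\ge0}\ \mathcal E_T(R)=0.$$

*(b) Suppose that $c$ is nonincreasing on some half-line $[z_0,\infty)$ and $\int_{|z|>1}|z|^{2/d}c(z)\,dz=\infty$. Then for every $\omega\in\mathbb R^d$, every $\theta$ and every $R$,*
$$\lim_{T\to\infty}\mathcal E_T(R)=1.$$

**Theorem 2** (Critical gain for effective reduction). *Let $\omega$ be badly approximable. Let the kernel be stable, or integrable with $\int z^2c(z)\,dz<\infty$. Put*
$$\gamma_*=\max(\alpha/2,\,1/d).$$

*(a) For $g=\epsilon^{-\gamma}$, the filter is blind if $\gamma<\gamma_*$ and sharp if $\gamma>\gamma_*$.*

*(b) For the stable kernel and $d=1$, the filter is blind whenever $\epsilon g\to0$ and sharp whenever $\epsilon g\to\infty$.*

**Remark 1.** The exponent $28$ is not optimized, and we do not close the logarithmic gap in Theorem 1. Nor do we decide whether tracking persists at small fixed $\theta$. The positive results use the harmonic form of $\sigma$. Theorem 1(b) and the blindness in Theorem 2(b) use only the bound $|\sigma(x+q)-\sigma(x)|\le C\|q\omega\|$ for $q\in\mathbb Z$. They therefore hold for any sensor that is a Lipschitz function of the $d+1$ phases.

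The next two lemmas are proved in Appendices A and B.

**Lemma 1** (Mixing and tails).

*(a) There is $\kappa>0$ such that $\operatorname{osc}P_1\phi\le(1-\kappa)\operatorname{osc}\phi$ for bounded $1$-periodic $\phi$. If instead $\phi(x+1)=\varpi\phi(x)$ with $|\varpi|=1$ and $\varpi\ne1$, then $\|P_1\phi\|_\infty\le(1-\kappa_\varpi)\|\phi\|_\infty$ for some $\kappa_\varpi>0$.*

*(b) Let $S\ge1$, and let $\eta$ be a bounded, shift-invariant, $\mathbb R^d$-valued function of $(X,W)$ on $[0,S]$. Let $\eta_k$ be the same function of $X$ and the increments of $W$ on $[(k-1)S,kS]$. For every initial law,*
$$\Big\|\frac1n\sum_{k=1}^n\eta_k-\mathbb E_m\eta\Big\|_{\psi_2}\le\frac{C_*\sup|\eta|}{\sqrt n},$$
*where $C_*$ depends only on $\mathcal L$ and $d$.*

*(c) Put $\bar c(y)=\int_{|z|>y}c$ and $v(y)=1+\int_{|z|\le y}z^2c$. For $T,y\ge1$,*
$$\mathbb P_x\Big(\sup_{s\le T}|X_s-x|>y\Big)\le CT\big(\bar c(y)+v(y)y^{-2}\big). \tag{8}$$
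*If $Tv(y)\le C_0y^2$, then for all $u>0$, with $C$ depending on $C_0$,*
$$\mathbb P_x(|X_T-x|>uy)\le CT\bar c(y)+Ce^{-u/C}. \tag{9}$$

The right side of (8) tends to $0$ as $y\to\infty$. Under the hypotheses of Theorem 2 it gives
$$\mathbb P_x(|X_T-x|>y)\le CTy^{-\alpha}. \tag{10}$$

**Lemma 2** (Hidden integer jumps). *For $j$ in a finite set of positive integers, let $f_j$ be a probability density, $\mu_j$ a finitely supported probability on $\mathbb Z$, and $w_j(s)\ge0$ a bounded Borel function. Suppose that*
$$\sum_jw_j(s)\,f_j*\mu_j\le c\quad\text{a.e., for every }s.$$
*Suppose also that $X_0$ has law $\nu*\mu_0$, where $\mu_0$ is a finitely supported probability on $\mathbb Z$, possibly $\delta_0$. Then the signal can be realized as*
$$X_s=X^0_s+\sum_{i\ge0:\ s_i\le s}Z_i$$
*with the following properties.*

- *We have $(s_0,j_0)=(0,0)$, and the marks $(s_i,j_i)_{i\ge1}$ form a point process in which type $j$ has intensity $\lambda(X^0_s)w_j(s)$.*
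- *Given the $\sigma$-field $\mathcal G$ generated by $X^0$, the marks and $W$, the $Z_i$ are independent with laws $\mu_{j_i}$.*

*Let $Y^0$ be the observation (2) of $X^0$. The total variation distance between the laws of $(X_T,Y|_{[0,T]})$ and $(X_T,Y^0|_{[0,T]})$ is at most*
$$C\theta\,\mathbb E\sum_{s_i\le T}\|Z_i\omega\|\sqrt{T-s_i}. \tag{11}$$

## 3 Ideas of Proof in a Simplified Setting

This section is heuristic and is not used later. Suppose that $X$ is a symmetric Lévy process.

Moving the signal by an integer $q$ leaves the first phase unchanged and moves the others by $q\omega$. Detecting this takes time $(\theta\|q\omega\|)^{-2}$. By (D1) and (6), a jump of size $Q$ thus remains ambiguous for a time of order $Q^{2/d}/\theta^2$. The expected number of large jumps that are still ambiguous at a given moment is then of order
$$\theta^{-2}\int_{|z|>1}|z|^{2/d}c(z)\,dz,$$
which suggests Theorem 1. In the scaling (5), distances of order $1/\epsilon$ must be resolved within time $T$, which requires $g\gg\epsilon^{-1/d}$. Following the phases at all requires that $\theta=g\epsilon^{\alpha/2}$ not be small. These are the two terms in $\gamma_*$.

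The difficulty is that accuracy $1/(\theta\sqrt T)$ can only come from averaging phases along a path that is itself being estimated. The estimate makes mistakes at every scale. We handle this in three ways.

1. The estimator commutes with shifts, so its bias is a deterministic constant that can be subtracted.
2. Each block has many sub-blocks, so the losses of accuracy are summable over the scales.
3. For $d=1$, the range $\theta\sqrt T$ resolved in time $T$ has the same order as the diffusive displacement. Each block therefore also passes an estimate of its displacement to the next scale.

## 4 Proof of Theorem 1

### 4.1 A Multiscale Estimator

In this subsection $\omega$ is badly approximable. We start from a lemma proved in Appendix C.

**Lemma 3** (One unit of time). *For each $\delta>0$ there is $K\ge1$ with the following property for all large $\theta$. There are $A\in\mathbb T^d$, a function of $Y$ on $[0,1]$, and $N\in\mathbb Z$, a function of $(X,W)$ on $[0,1]$, such that*
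$$|N-X_0|\le2,\qquad\sup_x\mathbb P_x(\|A-N\omega\|>K/\theta)\le\delta.$$
*The shift by $q$ sends $(A,N)$ to $(A+q\omega,N+q)$.*

Call a sequence of integers $L_0,\dots,L_J$ **admissible with base $L$** if
$$L_0=L,\qquad L_j\ge L,\qquad\frac1{32}\le\frac{L_{j+1}}{L_j}\le32,\qquad\sum_jL_j^{-1/3}\le1. \tag{12}$$
Given $K$, define
$$T_0=1,\qquad T_{j+1}=L_jT_j,\qquad r_j=\frac{K\log L_j}{\theta\sqrt{T_j}},\qquad M_j=\frac1{100}\Big(\frac{\kappa_0}{5r_j}\Big)^d. \tag{13}$$
Put $M_0'=2$, $M_k'=M_k$ for $k\ge1$, and $p_k=3\sum_{j=k}^JL_j^{-3}$.

**Proposition 1.** *There is $L_*$ such that every integer $L\ge L_*$ admits constants $K,\theta_L,C_L$ with the following property. Let $\theta\ge\theta_L$, and let $(L_j)$ be admissible with base $L$. Suppose that*
$$\sup_x\mathbb P_x\big(|X_{T_j}-x|>M_{j+1}/10\big)\le L_j^{-7}\qquad(0\le j<J). \tag{14}$$
*Let $T_J\le T<T_{J+1}$ and $0\le i,k\le J$. Then there is a deterministic $s\in(T-2T_k,T]$ such that:*

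*(a) Some $\mathcal Y_T$-measurable $\hat X$ satisfies*
$$\mathbb P(|\hat X-X_s|>M_k')\le\mathbb P(|X_0|>M_i)+p_{\min(i,k)}.$$

*(b) There are $\mathcal Y_T$-measurable $A\in\mathbb T^d$ and $D\in\mathbb Z$, and a random integer $N$, such that for all $u>0$,*
$$\mathbb P\Big(|N+D-X_s|>M_k'\ \text{ or }\ \|A-N\omega\|>C_Lu/\sqrt{T_J}\Big)\le p_k+2e^{-u^2}.$$

To verify (14) later, we will use the following consequence of (12) and (13):
$$M_{j+1}\ge C_L^{-1}\big(\theta\sqrt{T_j}\,L_j^{1/3}\big)^d. \tag{15}$$

*Proof.* Take $K$ from Lemma 3 with $\delta=L^{-6}$. Take $\theta_L\ge1$ so large that Lemma 3 applies and
$$r_0\le\tfrac1{100},\qquad M_0\ge2,\qquad\sup_x\mathbb P_x(|X_1-x|>M_0)\le L^{-6}.$$
For large $L_*$ we have $r_j/r_{j+1}\ge\sqrt{L_j}/2\ge20$, so $M_{j+1}\ge20M_j$. By (6), for integers $q$,
$$|q|\le100M_j\ \text{ and }\ \|q\omega\|\le4r_j\quad\Longrightarrow\quad q=0. \tag{16}$$

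**Step 1: Blocks.** A block of level $j$ is an interval $B=[s_B,s_B+T_j]$. A block of level $j+1$ consists of $L_j$ consecutive blocks of level $j$, its children. Let $\Delta_B$ be the increment of $X$ over $B$.

We attach four variables to each block, by a rule that does not depend on its starting time.

- The variables $A_B\in\mathbb T^d$ and $D_B\in\mathbb Z$ are computed from the increments of $Y$ on $B$.
- The variables $N_B\in\mathbb Z$ and $\zeta_B\in\mathbb R^d$ depend on $X$ and the increments of $W$ on $B$. They are used only in the analysis.

The definitions will show that the shift by $q$ adds $q\omega$ to $A_B$, adds $q$ to $N_B$, and fixes $D_B$ and $\zeta_B$. They will also give, without exception,
$$|N_B-X_{s_B}|\le2\ \text{ at level }0,\qquad|N_B-X_{s_B}|\le13M_{j-1}\le M_j\ \text{ at level }j\ge1. \tag{17}$$

Let $\bar\zeta_j=\mathbb E_m\zeta_B$ for a block of level $j$. Call such a block **regular** if
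$$|D_B-\Delta_B|\le M_j\quad\text{and}\quad|\zeta_B-\bar\zeta_j|\le r_j.$$
Call it **good** if it is regular and $A_B=N_B\omega+\zeta_B$ modulo $1$.

At level $0$, take $A_B,N_B$ from Lemma 3 and put $D_B=0$. Let $\zeta_B$ be the representative of $A_B-N_B\omega$ of norm at most $K/\theta$ if there is one, and $0$ otherwise. Then $|\zeta_B-\bar\zeta_0|\le2K/\theta\le r_0$. From any starting point, the block is irregular with probability at most $L^{-6}$, and it fails to be good with probability at most $2L^{-6}$.

In Steps 2 and 3, $B$ has level $j+1$. Write $n=L_j$, $r=r_j$ and $M=M_j$, and index the variables of the children by $k=1,\dots,n$. By (17), for $k<n$,
$$\text{child }k\text{ regular}\quad\Longrightarrow\quad|N_{k+1}-N_k-D_k|\le3M. \tag{18}$$

**Step 2: The displacement.** For $k<n$, look for an integer $q$ with
$$|q-D_k|\le3M,\qquad\|A_{k+1}-A_k-q\omega\|\le2r,\qquad|q|\le M_{j+1}/5.$$
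By (16) there is at most one. Let $\ell_k$ be this integer, or $0$ if there is none, and put $D_B=\sum_{k<n}\ell_k$.

Suppose that at most one child is not good and that $|\Delta_k|\le M_{j+1}/10$ for all $k$. Then $|N_{k+1}-N_k|\le M_{j+1}/10+2M\le M_{j+1}/5$ for $k<n$. By (18), $\ell_k=N_{k+1}-N_k$ whenever children $k$ and $k+1$ are good. So at most two of the $\ell_k$ are wrong, each by at most $2M_{j+1}/5$. Moreover $|N_n-N_1-\Delta_B|\le2M+M_{j+1}/10\le M_{j+1}/5$. Hence in this case
$$|D_B-\Delta_B|\le M_{j+1}. \tag{19}$$

**Step 3: The phase.** An **alignment** consists of an index $k_0$ and integers $q_1=0,q_2,\dots,q_n$ such that
$$|q_{k+1}-q_k-D_k|\le3M\quad(k<n),$$
$$\|(A_k-q_k\omega)-(A_l-q_l\omega)\|\le2r\quad(k,l\ne k_0).$$
If there is none, put $A_B=A_1$. Otherwise choose the lexicographically first alignment, and let $A_B$ be the mean of the points $A_k-q_k\omega$ with $k\ne k_0$. This mean is well defined in $\mathbb T^d$ because these points form a set of diameter at most $1/50$.

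Let $\Omega_B$ be the event that all children are regular and at most one is not good. Outside $\Omega_B$, put $N_B=N_1$ and $\zeta_B=\frac1n\sum_k\zeta_k$.

On $\Omega_B$, let $k_1$ be the index of the child that is not good, or $k_1=1$ if all are good. By (18), the index $k_1$ and the integers $N_k-N_1$ form an alignment, so an alignment exists. For the chosen one, put
$$n_k=N_k-q_k,\qquad G=\{1,\dots,n\}\setminus\{k_0,k_1\}.$$
Then $|n_{k+1}-n_k|\le6M$ for $k<n$. For $k\in G$ we have $A_k-q_k\omega=n_k\omega+\zeta_k$. Hence $\|(n_k-n_l)\omega\|\le4r$ for $k,l\in G$.

Successive elements of $G$ differ by at most $3$, so the corresponding $n_k$ differ by at most $18M$. By (16), $n_k$ is constant on $G$. Define $N_B$ to be this constant. Since $\min G\le3$, we have $|N_B-N_1|\le12M$, which gives (17).

For $k\in G$, the point $A_k-q_k\omega-N_B\omega$ has the lift $\zeta_k$. If $k_1\ne k_0$, the point with $k=k_1$ has a lift within $3r$ of $\bar\zeta_j$. Define $\zeta_B$ as the mean of these $n-1$ lifts. Then $A_B=N_B\omega+\zeta_B$ on $\Omega_B$. On and off $\Omega_B$ we have
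$$\zeta_B=\frac1n\sum_{k=1}^n\zeta_k+\eta_B,\qquad|\eta_B|\le\frac{4r}{n-1}+\frac{2r}n\le\frac{10r_j}{L_j}. \tag{20}$$

**Step 4: Accuracy.** Put $\eta_B=\zeta_B$ at level $0$. Let $B$ have level $j$. Iterating (20) shows that $\zeta_B$ is the sum, over $l=0,\dots,j$, of the average of $\eta_{B'}$ over the $T_j/T_l$ descendants $B'$ of level $l$. Apply Lemma 1(b) at each level and use the triangle inequality:
$$\|\zeta_B-\bar\zeta_j\|_{\psi_2}\le\frac{C_*K}{\theta\sqrt{T_j}}\Big(1+10\sum_{l<j}\frac{\log L_l}{\sqrt{L_l}}\Big)\le\frac{2C_*K}{\theta\sqrt{T_j}}. \tag{21}$$
The last step uses (12) and a large $L_*$. Since $C_*$ does not depend on $L$, for large $L_*$ we obtain
$$\mathbb P_x(|\zeta_B-\bar\zeta_j|>r_j)\le2\exp\big(-(\log L_j)^2/4C_*^2\big)\le L_j^{-6}. \tag{22}$$

**Step 5: Most blocks are good.** Let $\iota_j$ be the probability that a block of level $j$ is irregular, and $\beta_j$ the probability that it is not good, each maximized over the starting point. We claim that
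$$\iota_j\le C_1L_j^{-6},\qquad\beta_j\le L_j^{-4},\qquad\text{where }C_1=2\cdot32^6+1.$$
This holds for $j=0$. Assume it at level $j$. By the Markov property, the probability that at least two children are not good is at most $L_j^2\beta_j^2\le L_j^{-6}$. By (14), (19) and (22),
$$\iota_{j+1}\le L_j^{-6}+L_j\cdot L_j^{-7}+L_{j+1}^{-6}\le C_1L_{j+1}^{-6}.$$
A regular block is good on $\Omega_B$. Therefore, for large $L_*$,
$$\beta_{j+1}\le\iota_{j+1}+L_j\iota_j+L_j^{-6}\le CL_{j+1}^{-5}\le L_{j+1}^{-4}.$$

**Step 6: Linking blocks.** For good blocks $B,B'$, the data determine $N_{B'}-N_B$ in two situations. Uniqueness follows from (16) in both.

- If they have level $j$ and $B'$ immediately follows $B$, it is the only integer $q$ with $|q-D_B|\le3M_j$ and $\|A_{B'}-A_B-q\omega\|\le2r_j$.
- If $B'$ has level $j+1$ and $B$ is its first child, it is the only integer $q$ with $|q|\le14M_j$ and $\|(A_{B'}-\bar\zeta_{j+1})-(A_B-\bar\zeta_j)-q\omega\|\le2r_j$.

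Now form a chain of blocks. Start at $B_0=[0,T_i]$ and climb through the blocks $[0,T_j]$ to level $J$. Then, for $j=J,\dots,k$, move right through adjacent blocks of level $j$ for as long as they lie in $[0,T]$, and if $j>k$ descend to the first child.

The chain ends at a block $B_1=[s,s+T_k]$ with $s>T-2T_k$. It contains at most $3L_j$ blocks of each level $j\ge\min(i,k)$. By Step 5, all its blocks are good outside an event of probability $p_{\min(i,k)}$. When they are, the sum $D$ of the decoded links equals $N_{B_1}-N_{B_0}$. By (17), $|N_{B_0}+D-X_s|\le M_k'$. Any failed search is assigned the value $0$.

For (a), suppose in addition that $|X_0|\le M_i$. Then $N_{B_0}$ is the only integer $q$ with $|q|\le2M_i$ and $\|A_{B_0}-\bar\zeta_i-q\omega\|\le r_i$. Take $\hat X=q+D$.

For (b), take $i=J$, $A=A_{B_0}-\bar\zeta_J$ and $N=N_{B_0}$, and use (21). ∎

### 4.2 Tracking: Proof of Part (a)

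Fix an integer $L\ge\max(L_*,64)$. Consider all sequences with
$$L_0=L,\qquad L(1+j)^4\le L_j\le2L(1+j)^4. \tag{23}$$
They are admissible. We claim that (14) holds for all of them once $\theta$ exceeds some $\theta_0\ge\theta_L$.

By (7), $v(y)\le Cy^{2-2/d}$ for $y\ge1$, and $\bar c(y)=o\big(y^{-2/d}(\log y)^{-28}\big)$. We may therefore apply (9) with $y=T_j^{d/2}$. By (15), the left side of (14) is at most
$$CT_j\bar c(T_j^{d/2})+C\exp(-L_j^{1/3}/C).$$
Since $\log T_j\ge j$, this is $o(j^{-28})$ as $j\to\infty$, uniformly in $\theta\ge1$ and in the sequence. As $L_j^{-7}\ge(2L)^{-7}(1+j)^{-28}$, condition (14) holds for all large $j$. For the finitely many remaining $j$, it holds for large $\theta$ by (8) and (15). This proves the claim.

Let $\theta\ge\theta_0$, $L_j=L(1+j)^4$ and $\delta>0$. Choose $k$ with
$$\mathbb P(|X_0|>M_k)+3\sum_{j\ge k}L_j^{-3}\le\delta.$$
For $T\ge T_k$, apply Proposition 1(a) with $i=k$. Since $T-s<2T_k$, (8) bounds $X_T-X_s$ in probability, uniformly in $T$. Hence $\mathbb P(|\hat X-X_T|>R)\le2\delta$ for some $R$ independent of $T$. For $T<T_k$ the same holds with $\hat X=0$. Now use (3). ∎

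### 4.3 Loss of the Signal: Proof of Part (b)

Put $\rho_j=2^{-j/d}$. By (D1), there are integers $1\le q_j\le2^j$ with $\|q_j\omega\|\le\rho_j$. We can arrange that $q_j\to\infty$. This is automatic if $\omega\notin\mathbb Q^d$, and otherwise we take multiples of a common denominator for large $j$.

Fix $R$, and consider only $j$ so large that $2^j\ge z_0$ and $q_j>2R$. Let $f_j$ be uniform on $[2^j,2^{j+1}]$, and put
$$\mu_j=\tfrac12(\delta_0+\delta_{q_j}),\qquad\bar w_j=2^{j-1}c(2^{j+2}).$$
By monotonicity, $\bar w_jf_j*\mu_j\le\frac12c\,\mathbf 1_{[2^j,2^{j+2}]}$, so $\sum_j\bar w_jf_j*\mu_j\le c$ a.e. Monotonicity and the infinite moment also give $\sum_j\bar w_j\rho_j^{-2}=\infty$.

Fix $\Lambda\ge1$ and put $\tau_j=\Lambda^{-3}\rho_j^{-2}$. Choose $0\le w_j\le\bar w_j$, only finitely many nonzero, with $\sum_jw_j\tau_j=\Lambda$. For large $T$, apply Lemma 2 with $\mu_0=\delta_0$ and
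$$w_j(s)=w_j\mathbf 1_{[T-\tau_j,T]}(s).$$

Let $n$ be the number of marks. Its compensator lies between $\lambda_-\Lambda$ and $\lambda_+\Lambda$. Thus $\mathbb En\le\lambda_+\Lambda$, and Chebyshev's inequality gives $\mathbb P(n<\lambda_-\Lambda/2)\le C/\Lambda$. Each mark contributes at most $\rho_j\sqrt{\tau_j}=\Lambda^{-3/2}$ to the sum in (11). Replacing $Y$ by $Y^0$ therefore costs at most $C\theta\Lambda^{-1/2}$ in total variation.

Now $Y^0$ is $\mathcal G$-measurable. Given $\mathcal G$, the variable $X_T-X_T^0$ is a sum of $n$ independent fair choices between $0$ and a number exceeding $2R$. By Erdős's form of the Littlewood–Offord lemma [9], such a sum lies in a given interval of length $2R$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$.

Since $X_T'$ is a function of $Y$ and independent randomness,
$$\limsup_{T\to\infty}\big(1-\mathcal E_T(R)\big)\le C(1+\theta)\Lambda^{-1/2}.$$
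Let $\Lambda\to\infty$. ∎

## 5 Proof of Theorem 2

We fix $t>0$ and use the notation (5). Note that $\gamma_*=\alpha/2$, except for the stable kernel with $d=1$. In that case $\gamma_*=1$, and part (a) follows from part (b).

### 5.1 The Sharp Regime

In all cases to be treated, $\theta\to\infty$ and $\epsilon g^d\to\infty$. Fix a large $L\ge L_*$. For the stable kernel, require also that $L^{1-\alpha/2}\ge2^7$. Take
$$L_j=L\,2^{\min(j,J-j)+e_j},\qquad e_j\in\{0,1\},\quad e_0=e_J=0.$$
For large $L$ these sequences are admissible, and $p_0\le CL^{-3}$.

We can choose $J$ and the $e_j$ so that $T_J\le T<LT_J=T_{J+1}$. Indeed, if all $e_j$ vanish, then $T_J=L^J2^{\lfloor J^2/4\rfloor}$. Take the largest $J$ for which this number is at most $T$. The next such number is at most $L2^{J-1}$ times larger, so it suffices to set a suitable number of the $e_j$ equal to $1$. Also $J=O(\sqrt{\log T})$, so $\max_jL_j=\epsilon^{-o(1)}$.

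By (10) and (15), the left side of (14) is at most
$$C_LT_j^{1-\alpha d/2}\theta^{-\alpha d}.$$
If $\alpha d\ge2$ and $\gamma>\alpha/2$, this is bounded by a positive power of $\epsilon$, and (14) holds for small $\epsilon$.

The remaining case is the stable kernel with $d=1$. There $T_j\le TL^{-(J-j)}$ and $T^{1-\alpha/2}\theta^{-\alpha}=t^{1-\alpha/2}(\epsilon g)^{-\alpha}$. So the bound is at most
$$C_{L,t}(\epsilon g)^{-\alpha}2^{-7(J-j)}\le C_{L,t}(\epsilon g)^{-\alpha}(2L)^7L_j^{-7}.$$
Since $\epsilon g\to\infty$, (14) again holds for small $\epsilon$.

Finally, $L_J=L$ gives $M_J\ge C_L^{-1}(g\sqrt t)^d\gg1/\epsilon$. Hence $\mathbb P(|X_0|>M_J)\to0$. Apply Proposition 1(a) with $i=J$ and $k=0$. We obtain $\hat X$ and $s\in(T-2,T]$ with
$$\mathbb P(|\hat X-X_s|>2)\le CL^{-3}+o(1).$$
By (8) and (3), $\lim_{R\to\infty}\limsup_{\epsilon\to0}\mathcal E_T(R)\le CL^{-3}$. Since $L$ is arbitrarily large, the filter is sharp. ∎

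### 5.2 The Blind Regime for $\gamma<\alpha/2$

By (10), the laws of $x_t^\epsilon$ are tight. A bounded continuous function can be approximated on compact sets by uniformly bounded trigonometric polynomials. Here and in Section 5.3, it therefore suffices to prove
$$\operatorname{Var}\mathbb E[F\mid\mathcal Y_T]\to0,\qquad F=e^{\mathrm i\xi\epsilon X_T},\quad\xi\in\mathbb R. \tag{24}$$

Write $\mathbb E^r=\mathbb E[\,\cdot\mid\mathcal Y_r]$, $\operatorname{Cov}_r(U,V)=\mathbb E^r(UV)-\mathbb E^rU\,\mathbb E^rV$, and $\sigma_r=\sigma(X_r)\in\mathbb R^{2d+2}$. For a bounded function $U$ of the signal path, the Kallianpur–Striebel formula and Itô's formula give [3]
$$d\,\mathbb E^rU=\theta\operatorname{Cov}_r(U,\sigma_r)\cdot dI_r, \tag{25}$$
where $I$ is the innovation Brownian motion. Put $S=\log^2\epsilon$. Since $\theta$ is a positive power of $\epsilon$, we have $\theta S\to0$.

**Step 1: $F$ varies slowly.** Let $f_s(x)=\mathbb E[F\mid X_s=x]$. Then $f_s(x)=e^{\mathrm i\xi\epsilon x}\chi_{T-s}(x)$, where $\chi_u(x)=\mathbb E_xe^{\mathrm i\xi\epsilon(X_u-x)}$ is periodic. Since $\int_{|z|>1}|z|c<\infty$, we have $\mathbb E_x|X_u-x|\le C(1+u)$. Hence
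$$|\chi_u-1|\le C\epsilon\quad(u\le1),\qquad|\chi_{u+1}-P_1\chi_u|\le C\epsilon\quad(u\ge0).$$
By Lemma 1(a), $\operatorname{osc}\chi_u\le C\epsilon$ for all $u$. Thus $|f_s(y)-f_s(x)|\le C\epsilon(1+|y-x|)$.

Let $|\phi|,|\psi|\le1$ and $0\le s-S\le r\le s\le T$. Put $V=\phi(X_s)$ and $\phi_r=P_{s-r}\phi$. Let $\mathcal F_r$ be generated by $X$ and $W$ up to time $r$. By the Markov property,
$$\mathbb E\big[F\,(V-\phi_r(X_r))\mid\mathcal F_r\big]=\mathbb E\big[(f_s(X_s)-f_s(X_r))(V-\phi_r(X_r))\mid\mathcal F_r\big]=O(\epsilon S).$$
Therefore
$$\operatorname{Cov}_r\big(F,V\psi(X_r)\big)=\operatorname{Cov}_r\big(F,(\phi_r\psi)(X_r)\big)+O(\epsilon S). \tag{26}$$

**Step 2: A hierarchy of covariances.** Let $\mathcal B_n$ be the set of Borel $\phi$ with $|\phi|\le1$ and $\phi(x+1)=e^{2\pi\mathrm ik\cdot\omega}\phi(x)$ for some $k\in\mathbb Z^d$ with $|k|\le n$. The semigroup preserves $\mathcal B_n$. Each real component of $\sigma$ is the mean of two elements of $\mathcal B_1$, and $\mathcal B_n\mathcal B_1\subset\mathcal B_{n+1}$.

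Fix an integer $n_*$ with $(n_*-1)(\alpha/2-\gamma)>1$. For $1\le n\le n_*$ define
$$G_n=\sup\Big\{\|\operatorname{Cov}_s(F,\phi(X_s))\|_{L^2}:\ \phi\in\mathcal B_n,\ (n_*-n)S\le s\le T\Big\}\le2.$$
Let $n<n_*$, and take $\phi$ and $s$ as in this supremum. By (25) and the product rule,
$$d\operatorname{Cov}_r(F,V)=\theta\,\Gamma_r\cdot dI_r-\theta^2\operatorname{Cov}_r(F,\sigma_r)\cdot\operatorname{Cov}_r(V,\sigma_r)\,dr,$$
where
$$\Gamma_r=\operatorname{Cov}_r(F,V\sigma_r)-\mathbb E^r\sigma_r\,\operatorname{Cov}_r(F,V)-\mathbb E^rV\,\operatorname{Cov}_r(F,\sigma_r).$$

For $r\in[s-S,s]$, (26) gives
$$\|\Gamma_r\|_{L^2}+\|\operatorname{Cov}_r(F,\sigma_r)\|_{L^2}\le C(G_{n+1}+\epsilon S).$$
At $r=s-S$, Lemma 1(a) shows that $\phi_r$ is within $Ce^{-S/C}\le C\epsilon$ of a constant. The constants are uniform because only finitely many $k$ occur. By (26), $\operatorname{Cov}_{s-S}(F,V)=O(\epsilon S)$. Integrating from $s-S$ to $s$ yields
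$$G_n\le C\epsilon S+C\theta\sqrt S\,G_{n+1}.$$
Hence $G_1\le C\epsilon S+C(\theta\sqrt S)^{n_*-1}\le C\epsilon S$.

Finally, by (25) and $T\epsilon^2\le t$,
$$\operatorname{Var}\mathbb E^TF=\theta^2\int_0^T\mathbb E|\operatorname{Cov}_r(F,\sigma_r)|^2dr\le C\theta^2(n_*S+T\epsilon^2S^2)\to0.\qquad∎$$

### 5.3 The Blind Regime for the Stable Kernel and Two Periods

Let $d=1$ and $\epsilon g\to0$. Put
$$\bar\lambda=\int\lambda\,dm,\qquad\Psi(\xi)=\int(1-\cos\xi z)|z|^{-1-\alpha}dz,$$
and use a hat for characteristic functions.

**Step 1: The mean.** By Lemma 1(b) and assumption (iii),
$$\epsilon\int_0^Tb(X_s)\,ds\to0,\qquad\epsilon^\alpha\int_0^T\lambda(X_s)\,ds\to t\bar\lambda \tag{27}$$
in probability, uniformly in the initial law. The process
$$\exp\Big(\mathrm i\xi\epsilon\Big[X_s-\int_0^sb(X_r)\,dr\Big]+\epsilon^\alpha\Psi(\xi)\int_0^s\lambda(X_r)\,dr\Big)$$
is a martingale on $[0,T]$, bounded uniformly in $\epsilon$. Hence $\mathbb EF\to\hat u_0(\xi)e^{-t\bar\lambda\Psi(\xi)}$. To prove (24), it remains to show that
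$$\limsup_{\epsilon\to0}\mathbb E\big|\mathbb E[F\mid\mathcal Y_T]\big|^2\le|\hat u_0(\xi)|^2e^{-2t\bar\lambda\Psi(\xi)}. \tag{28}$$
The expectation on the left equals $\sup_{|G|\le1}\mathbb E\big[2\operatorname{Re}(F\overline{G(Y)})-|G(Y)|^2\big]$. It is therefore Lipschitz in the law of $(X_T,Y)$ for the total variation distance.

**Step 2: Hiding the large jumps.** Choose $Q=Q(\epsilon)\to\infty$ with $g/Q\to0$ and $\epsilon Q\to0$. Fix a small $h>0$. Below, $o(1)$ refers to $\epsilon\to0$ followed by $h\to0$.

By (D2), for $|k|\le h^{-2}$ there are integers $q_k=-q_{-k}$ with
$$|q_k-kh/\epsilon|\le Q,\qquad\|q_k\omega\|\le C/Q.$$
Let $f_1$ be the uniform density on $\{|\epsilon z|\le h(1-h)/2\}$. For small $\epsilon$, the translate $f_1(\cdot-q_k)$ is supported in the cell $\{|\epsilon z-kh|<h/2\}$. For $1\le|k|\le h^{-2}$ put
$$v_k=h(1-h)\big((|k|+\tfrac12)h\big)^{-1-\alpha},$$
and then
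$$\bar v=\sum_kv_k,\qquad w_1=\epsilon^\alpha\bar v,\qquad\mu_1=\bar v^{-1}\sum_kv_k\delta_{q_k}.$$
Comparing on each cell gives $w_1f_1*\mu_1\le c$.

Let $\mu_0$ give $q_k$, for $|k|\le h^{-2}$, a mass proportional to $\int_{|x-kh|<h/2}u_0$. The law of $X_0$ is within $o(1)$ of $f_1*\mu_0$ in total variation, so we may replace it by $f_1*\mu_0$.

Apply Lemma 2, and let $n_s$ count the marks in $(0,s]$. Then $\mathbb En_T\le\lambda_+\bar vt$. For fixed $h$, the bound (11) is $O(g/Q)$, which tends to $0$. We may thus replace $Y$ by the $\mathcal G$-measurable process $Y^0$. By Jensen's inequality, with $z=\hat\mu_1(\xi\epsilon)^2\in[0,1]$,
$$\mathbb E\big|\mathbb E[F\mid\mathcal Y_T]\big|^2\le\mathbb E\big|\mathbb E[F\mid\mathcal G]\big|^2+o(1)=|\hat\mu_0(\xi\epsilon)|^2\,\mathbb Ez^{n_T}+o(1).$$

The process $z^{n_s}\exp\big((1-z)w_1\int_0^s\lambda(X_r)\,dr\big)$ is a bounded martingale on $[0,T]$. By (27),
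$$\mathbb Ez^{n_T}=e^{-(1-z)\bar v\,t\bar\lambda}+o(1).$$
Convergence of Riemann sums gives
$$\bar v\big(1-\hat\mu_1(\xi\epsilon)\big)=\sum_kv_k(1-\cos\xi\epsilon q_k)=\Psi(\xi)+o(1).$$
Since $\bar v\to\infty$ as $h\to0$, it follows that $(1-z)\bar v=2\Psi(\xi)+o(1)$. Also $\hat\mu_0(\xi\epsilon)=\hat u_0(\xi)+o(1)$. This proves (28) and completes the proof of Theorem 2. ∎

## 6 Application to Data Assimilation

For badly approximable frequencies, Theorems 1 and 2 give the following picture. "Tracks" refers to the conclusion of Theorem 1(a), at large gain.

| Jump kernel | Two periods | Three or more periods |
|---|---|---|
| Integrable, with $\int_{\lvert z\rvert>1}z^2(\log\lvert z\rvert)^{28}c<\infty$ | tracks; $\gamma_*=1$ | tracks; $\gamma_*=1$ |
| $\alpha$-stable, $1<\alpha<2$ | never tracks; $\gamma_*=1$ | tracks; $\gamma_*=\alpha/2$ |

For the stable signal, the third period thus lowers the critical gain from $\epsilon^{-1}$ to $\epsilon^{-\alpha/2}$. Further periods do not lower the exponent.

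Below the critical exponent, the normalized solution of (4) may be replaced by the law of the unobserved signal. Above it, it may be replaced by a point mass. One might expect an intermediate effective equation at the critical gain. The next theorem shows that there need not be one.

**Theorem 3** (No effective filter at the critical gain). *Let the kernel be integrable, let $d=1$, let $\omega$ be badly approximable, and assume (7). Let $\theta\ge\theta_0$, with $\theta_0$ from Section 4.2, and put $g=\theta/\epsilon$. Then for every $u_0$ and every $t>0$, the random measure $\pi^\epsilon_t$ does not converge in law, for the weak topology, as $\epsilon\to0$.*

*Proof.* Suppose that it converges. Given $\mathcal Y_T$, the variables $X_T$ and $X_T'$ are independent samples from $\pi_T$. Hence $\Delta^\epsilon=\epsilon(X_T'-X_T)$ converges in law to some $\Delta$. We show first that $\Delta=0$, and then that this is impossible.

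**Step 1: The ambiguity lies on finitely many points.** Take $L_j=L(1+j)^4$, and choose $J$ with $T_J\le T<T_{J+1}$. For large $T$ we have $L_J\le2^{J-1}$. Doubling some of $L_1,\dots,L_{J-1}$ then gives a sequence satisfying (23) with $T_J\le T<2T_J$.

Fix $\delta>0$, and apply Proposition 1(b) with $k$ and $u$ large but fixed. Together with (8), it gives $C=C(\delta)$ such that, with probability at least $1-\delta$,
$$X_T\in\{n+D+z:\ n\in\mathbb Z,\ \|A-n\omega\|\le C\epsilon,\ |z|\le C\}.$$
This set is determined by the data, so the same statement holds for $X_T'$. Moreover, $\Delta^\epsilon$ is tight.

Enlarging $C$, we obtain, for small $\epsilon_0$ and all $\epsilon\in[\epsilon_0,2\epsilon_0]$,
$$\mathbb P\big(\operatorname{dist}(\Delta^\epsilon,\epsilon\mathcal Q)>C\epsilon\big)\le3\delta,\qquad\mathcal Q=\{q\in\mathbb Z:\ |q|\le C/\epsilon_0,\ \|q\omega\|\le C\epsilon_0\}.$$
By (6), distinct points of $\mathcal Q$ are at least $\kappa_0/(2C\epsilon_0)$ apart. So $\#\mathcal Q\le H$, where $H$ does not depend on $\epsilon_0$.

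**Step 2: These points move with $\epsilon$.** Let $0<2\rho<\varrho$. By convergence in the Lévy–Prokhorov metric, for small $\epsilon_0$ and all $\epsilon\in[\epsilon_0,2\epsilon_0]$,
$$\mathbb P\big(\operatorname{dist}(\Delta,\epsilon\mathcal Q)>\rho\big)\le4\delta.$$
Fix $x$ with $|x|\ge\varrho$, and $q\in\mathcal Q$. The set of such $\epsilon$ with $|x-\epsilon q|\le\rho$ is empty unless $|q|\ge\varrho/(4\epsilon_0)$. Its length is therefore at most $8\rho\epsilon_0/\varrho$. Averaging over $\epsilon$ gives
$$\mathbb P(|\Delta|\ge\varrho)\le4\delta+8H\rho/\varrho.$$
Let $\rho\to0$, then $\delta\to0$, then $\varrho\to0$. We conclude that $\Delta=0$.

**Step 3: Some ambiguity remains.** Choose $h>0$ such that $\int\min(u_0(x),u_0(x+z))\,dx\ge\frac12$ for $|z|\le2h$. By (D2), there is an integer $q\in[h/\epsilon,2h/\epsilon]$ with $\|q\omega\|\le C\epsilon/h$.

The law of $X_0$ then has a component of mass at least $\frac12$ of the form $\nu*\frac12(\delta_0+\delta_q)$. On that component, the signal equals $X^0$ or $X^0+q$ according to a fair coin independent of $X^0$. Given $X^0$, the two observation drifts differ in $L^2(0,T)$ by at most $C\theta\sqrt t/h$. Every test between them therefore errs with probability at least some $p>0$ independent of $\epsilon$.

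If $|X_T'-X_T|<q/2$, then choosing whichever of $X^0_T$ and $X^0_T+q$ is nearer to $X_T'$ identifies the coin. Hence $\mathbb P(|\Delta^\epsilon|\ge h/2)\ge p/2$ for all small $\epsilon$. This contradicts $\Delta=0$. ∎

## Appendix A: Proof of Lemma 1

**(a)** We show that for some $\kappa>0$ and some probability $\mu$,
$$P_1(x,\cdot)\ge\kappa(\mu+\mu*\delta_1)\qquad(0\le x\le1). \tag{29}$$
The first assertion is then Doeblin's contraction. The second holds with $\kappa_\varpi=\kappa(2-|1+\varpi|)$.

For an integrable kernel, $P_1$ dominates $e^{-\lambda_+\|c\|_{L^1}}$ times the transition kernel of the diffusion $a\partial^2+b\partial$. That kernel has a density bounded below on compact sets, which gives (29).

For the stable kernel, choose $R$ with $\mathbb P_x(\sup_{s\le1}|X_s|\le R)\ge\frac34$ for $x\in[0,1]$. While $|X_{s-}|\le R$, the intensity of jumps landing in $dy\subset[0,2]$ is at least $2\kappa\,dy$, for some $0<\kappa\le\frac1{16}$. Thin these jumps to that exact intensity. The probability of a retained jump before time $1$ is at most $\frac14$. So the time and landing point of the first retained jump have joint density at least $\kappa$ on $[0,1]\times[0,2]$. The strong Markov property gives (29) with $\mu=\int_0^1\!\int_0^1P_{1-s}(y,\cdot)\,dy\,ds$.

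**(b)** We follow Glynn and Ormoneit [12]. By shift invariance, $h(x)=\mathbb E_x\eta-\mathbb E_m\eta$ is periodic, and its $m$-mean is zero. By (a), $H=\sum_{i\ge0}P_{iS}h$ satisfies $|H|\le C\sup|\eta|$ and $H=h+P_SH$. The variables
$$\eta_k-\mathbb E_m\eta+H(X_{kS})-H(X_{(k-1)S})$$
are therefore martingale differences bounded by $C\sup|\eta|$. Apply Azuma's inequality to each coordinate.

**(c)** The probability of a jump larger than $y$ before time $T$ is at most $\lambda_+T\bar c(y)$. Since $c$ is even, removing these jumps from $X_s-x$ leaves $\int_0^sb(X_r)\,dr$ plus a martingale. This martingale has jumps at most $y$ and predictable variation at most $CTv(y)$.

By (iii) and the proof of (b), the integral is, up to a bounded error, a martingale with $\lfloor s\rfloor$ bounded increments. Doob's inequality gives (8). For (9), use Azuma's inequality for the integral. For the other martingale, use Bernstein's inequality [8]: if its jumps are at most $y$ and its predictable variation is at most $V$, then its absolute value exceeds $z$ with probability at most $2\exp\big(-z^2/(2V+2yz)\big)$. ∎

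## Appendix B: Proof of Lemma 2

Start with a copy of the signal with initial law $\nu$. Independently label a jump of size $z$ at time $s$ by $(j,q)$ with probability
$$w_j(s)\mu_j(\{q\})f_j(z-q)/c(z).$$
These probabilities sum to at most $1$. Subtract $q$ from each labelled jump and call the result $X^0$. Keep the times and types of the labelled jumps as marks, and forget the values $q$.

Only integers have been subtracted, so the coefficients evaluated along $X^0$ are unchanged. Thus $X^0$ has drift $b(X^0)$ and diffusion coefficient $a(X^0)$. Its marked jumps of type $j$ have intensity $\lambda(X^0_s)w_j(s)f_j(z)\,dz$. Its unmarked jumps have intensity $\lambda(X_s^0)\big(c-\sum_jw_j(s)f_j*\mu_j\big)(z)\,dz$. All these characteristics are adapted to the filtration of $X^0$ and the marks.

Now add fresh independent variables $Z_i$ with laws $\mu_{j_i}$ at the times $s_i$, $i\ge0$. By periodicity, the resulting process solves the martingale problem for $\mathcal L$ with initial law $\nu*\mu_0$. By uniqueness, it is the signal. Take $W$ independent of all these variables.

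Given $X$ and $X^0$, Girsanov's theorem and Pinsker's inequality bound the total variation distance between the laws of $Y$ and $Y^0$ by $\frac\theta2\|\sigma(X)-\sigma(X^0)\|_{L^2(0,T)}$. Since $|\sigma(X_s)-\sigma(X_s^0)|\le C\sum_{s_i\le s}\|Z_i\omega\|$, the triangle inequality gives (11). ∎

## Appendix C: Proof of Lemma 3

Let $\theta\ge1$, $n=\lceil\theta\rceil$ and $t_i=i/n$. For $0\le i<n$ and $0\le l\le d$, define $w_i^l$ by
$$\frac n\theta\big(Y^l_{t_{i+1}}-Y^l_{t_i}\big)=e^{2\pi\mathrm i\omega_lX_{t_i}}(1+w_i^l).$$
Dynkin's formula gives $|\mathbb E_xe^{\mathrm ik(X_s-x)}-1|\le C_ks$, and hence $\mathbb E_x|e^{\mathrm ik(X_s-x)}-1|^2\le2C_ks$. The noise part of $w_i^l$ is centered, with variance $2n/\theta^2$. So, given the past at time $t_i$, both the mean and the second moment of $w_i^l$ are $O(1/\theta)$.

Put $e_i^l=\operatorname{Arg}(1+w_i^l)/2\pi$. For all $w$ we have $|\operatorname{Arg}(1+w)|\le C|w|$ and $|\operatorname{Arg}(1+w)-\operatorname{Im}w|\le C|w|^2$. The same conditional bounds therefore hold for $e_i^l$.

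Let $\varphi_i^l\in[0,1)$ be the argument of $Y^l_{t_{i+1}}-Y^l_{t_i}$ divided by $2\pi$. Then $N_i=X_{t_i}+e_i^0-\varphi_i^0$ is an integer within $2$ of $X_{t_i}$. The observable $\Phi_i=(\varphi_i^l-\omega_l\varphi_i^0)_{1\le l\le d}\in\mathbb T^d$ satisfies
$$\Phi_i=N_i\omega+\nu_i,\qquad\nu_i=(e_i^l-\omega_le_i^0)_{1\le l\le d}.$$
Splitting each $\nu_i$ into its conditional mean and a martingale difference gives
$$\mathbb E_x|\nu_i|^2\le\frac C\theta,\qquad\mathbb E_x\Big|\frac1n\sum_i\nu_i\Big|\le\frac C\theta+\frac C{\sqrt{n\theta}}\le\frac C\theta. \tag{30}$$

By (8), choose $Q$ with $\sup_x\mathbb P_x(\sup_{s\le1}|X_s-x|>Q-4)\le\delta/3$. Choose $\rho>0$ with $\|q\omega\|>4\rho$ for $0<|q|\le2Q$. There is at most one way to write
$$\Phi_i-\Phi_0=q\omega+v_i\pmod1,\qquad|q|\le Q,\quad|v_i|\le2\rho.$$
If there is none, put $v_i=0$. Define
$$A=\Phi_0+\frac1n\sum_iv_i,\qquad N=N_0.$$
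These variables transform as required under shifts.

Suppose that $\sup_{s\le1}|X_s-x|\le Q-4$ and $|\nu_0|\le\rho$. For large $\theta$, this fails with probability at most $2\delta/3$. If $|\nu_i|\le\rho$, then $v_i=\nu_i-\nu_0$. Otherwise $|v_i-(\nu_i-\nu_0)|\le3\rho+|\nu_i|\le4|\nu_i|^2/\rho$. Hence
$$\|A-N\omega\|\le\Big|\frac1n\sum_i\nu_i\Big|+\frac4{\rho n}\sum_i|\nu_i|^2.$$
By (30), the right side has expectation at most $C/(\rho\theta)$. Markov's inequality provides $K$. ∎

## References

1. E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava, Group synchronization on grids. arXiv:1706.08561.
2. A. Akhlaq, R. McKilliam, R. Subramanian, A. Pollok, Selecting wavelengths for least squares range estimation. arXiv:1602.01906.
3. A. Bain, D. Crisan, *Fundamentals of Stochastic Filtering*. Springer, 2009.
4. R. Beeson, N. S. Namachchivaya, N. Perkowski, Approximation of the filter equation for multiple timescale, correlated, nonlinear systems. SIAM J. Math. Anal. 54 (2022), 3054–3090.
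5. V. Beresnevich, S. Velani, Number theory meets wireless communications: an introduction for dummies like us. arXiv:2006.16358.
6. J. W. S. Cassels, *An Introduction to Diophantine Approximation*. Cambridge University Press, 1957.
7. X. Chen, Z.-Q. Chen, T. Kumagai, J. Wang, Periodic homogenization of non-symmetric Lévy-type processes. arXiv:2007.03388.
8. K. Dzhaparidze, J. H. van Zanten, On Bernstein-type inequalities for martingales. Stochastic Process. Appl. 93 (2001), 109–117.
9. P. Erdős, On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. 51 (1945), 898–902.
10. K. Falaggis, D. P. Towers, C. E. Towers, Method of excess fractions with application to absolute distance metrology: theoretical analysis. Appl. Opt. 50 (2011), 5484.
11. B. Franke, A functional non-central limit theorem for jump-diffusions with periodic coefficients driven by stable Lévy-noise. arXiv:math/0611852.
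12. P. W. Glynn, D. Ormoneit, Hoeffding's inequality for uniformly ergodic Markov chains. Statist. Probab. Lett. 56 (2002), 143–146.
13. Y. Gu, T. Komorowski, Fluctuations of the winding number of a directed polymer on a cylinder. arXiv:2207.14091. (Background on the related linear equation with periodic noise; not used in the proofs.)
14. N. Ichihara, Homogenization problem for stochastic partial differential equations of Zakai type. Stoch. Stoch. Rep. 76 (2004), 243–266.
15. P. Imkeller, N. S. Namachchivaya, N. Perkowski, H. C. Yeong, Dimensional reduction in nonlinear filtering: a homogenization approach. Ann. Appl. Probab. 23 (2013), 2290–2326.
16. L. Lin, J. Duan, M. Yang, Effective reduction for a nonlocal Zakai stochastic partial differential equation in data assimilation. arXiv:1801.06982.
17. S. Sreenivasan, I. Fiete, Grid cells generate an analog error-correcting code for singularly precise neural computation. Nature Neurosci. 14 (2011), 1330–1337.
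18. W. Wang, X.-G. Xia, A closed-form robust Chinese remainder theorem and its performance analysis. IEEE Trans. Signal Process. 58 (2010), 5655–5666.
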